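# Finite Approximation of Poisson-Gaussian Series with a Parameter-Free Bound on the Number of Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact likelihood methods for Poisson-Gaussian data require the evaluation of an infinite series at every observation. Jezierska, Chaux, Pesquet, Talbot and Engler truncate it to a window of up to about $2\Delta\sigma/\alpha$ terms and bound the absolute error. Here $\alpha$ is the gain, $\sigma$ is the Gaussian standard deviation and $\Delta$ sets the precision. We show that an explicit arithmetic progression of at most $7\Delta^2/6+3$ terms gives a relative error of at most $4/(e^{\Delta^2/2}-1)$, for all parameters and observations. It never has more terms than their window. We then study expansions that are fixed before the observation is seen, have relative error $\varepsilon$ for all observations, and involve only bounded cancellation. In this class, the number of terms that must be kept is, up to absolute constants, the smaller of $\ln(1/\varepsilon)$ and an explicit window length. One explicit grid attains this order for all observations at once. When $\varepsilon\to0$ and the window length $D$ tends to infinity, the optimal number is equivalent to $\min\{D,(2/\pi)\ln(1/\varepsilon)\}$, outside one transition regime where the constant is left open.

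## 1 Introduction

A photon-counting sensor with electronic read-out noise records a scaled Poisson variable plus a Gaussian one. The density of this sum has no closed form. Neither do the conditional moments needed by the Expectation-Maximization (EM) algorithm or by gradient methods. Each is expressed through infinite series, which must be approximated for every pixel at every iteration.

The closest earlier result is due to Jezierska et al. [1, Proposition A.2]. They locate the dominant terms with the Lambert function, keep the indices within $\Delta\sigma/\alpha$ of that location, and bound the absolute error. Truncations of this kind were later used in image restoration [2], [3] and in phase retrieval [4]. Their length is unbounded as $\sigma/\alpha$ grows, and the error bound of [1] is not uniformly small relative to the sum. The same series appears in statistical physics, where Dobush and Shpot [5] give a Laplace-type asymptotic formula for it. General truncation rules with guarantees are available [6], [7], but they add consecutive terms, so their cost grows with the spread of the summand.

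In this paper we remove this growth and determine how many terms are necessary within a natural class of expansions. There are three results.

- Proposition 3.3 gives a relative error bound with at most $7\Delta^2/6+3$ terms of the original series, without any restriction on the parameters.
- Proposition 4.2 constructs a grid that depends only on $\sigma/\alpha$ and on the accuracy $\varepsilon$. Each observation needs $O(\ln(1/\varepsilon))$ of its nodes.
- Proposition 5.1 shows that this grid is optimal up to an absolute constant, at every parameter value, among the expansions of Definition 4.1. It also identifies the sharp constant in two asymptotic regimes.

Several tools are borrowed. Sampling a smooth summand at a coarse step, and bounding the error by aliasing or contour integration, is the classical theory of the trapezoidal rule [8]. The reality of the zeros of our series goes back to Laguerre (see [9], [10]), and its translation into sums of Bernoulli variables is standard [11]. The rank argument of Lemma B.2 follows Ma, Wu and Yang [12]. They use trigonometric moment matrices to bound the number of components needed to approximate a whole Gaussian mixture in an $f$-divergence. We need instead the number of terms active at one observation under a pointwise relative error. For this purpose we combine the rank argument with analytic continuation and with a local count in the spirit of Landau [13].

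Section 2 states the problem. Section 3 treats subsampling of the original series, and Section 4 the fixed grid. Section 5 gives the lower bounds, Section 6 a numerical illustration, and Section 7 concludes. The two longer proofs are in the appendices.

## 2 Problem

We observe a value $r$ of $R=\alpha Q+W$, where $Q\sim\mathcal P(v)$ and $W\sim\mathcal N(c,\sigma^2)$ are independent and $\alpha,\sigma,v>0$. In the time-variant model of [1], $v=u_se^{-k_st}$. For $d\in\mathbb N$, set

$$
S_d=\sum_{q\ge0}\exp\Big(-\frac{(r-\alpha(q+d)-c)^2}{2\sigma^2}\Big)\frac{v^{q+d}}{q!}.
$$

The density of $R$ at $r$ is $e^{-v}S_0/(\sqrt{2\pi}\sigma)$, and the expectation step of EM uses

$$
\mathsf E[Q\mid R=r]=\frac{S_1}{S_0},\qquad \mathsf E[Q^2\mid R=r]=\frac{S_1+S_2}{S_0}.
$$

A relative error $\delta<1$ on each $S_d$ therefore gives a relative error of at most $2\delta/(1-\delta)$ on both moments.

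All these series reduce to one function. Define

$$
\beta=\frac{\alpha^2}{\sigma^2},\quad x=\ln v+\frac{\alpha(r-c-d\alpha)}{\sigma^2},\quad f_x(z)=\frac{e^{xz-\beta z^2/2}}{\Gamma(z+1)},\quad Z(x)=\sum_{q\ge0}f_x(q).
$$

Then $S_d=v^de^{-(r-c-d\alpha)^2/(2\sigma^2)}Z(x)$, so it suffices to approximate $Z(x)$ for $\beta>0$ and $x\in\mathbb R$. Table 1 lists the remaining notation. The dependence on $x$ is omitted when it is clear.

| Symbol | Definition |
|---|---|
| $m=m(x)$ | solution of $\ln m+\beta m=x$, that is $\beta^{-1}\mathsf W(\beta e^x)$ with $\mathsf W$ the Lambert function |
| $V=V(x)$ | $m'(x)=m/(1+\beta m)$ |
| $I(q)$ | $q\ln(q/m)-q+m+\beta(q-m)^2/2$, for $q\ge0$ |
| $[a_\ell,b_\ell]$, $D_\ell$ | the interval $\{q\ge0: I(q)\le\ell\}$ and its length |
| $H(t)$ | $\int_0^t(m(x+s)-m(x))\,ds$ |
| $p_x$ | the probability distribution $f_x/Z(x)$ on $\mathbb N$ |
| $\mu$, $\mu'$ | its mean $(\ln Z)'$ and its variance $(\ln Z)''$ |
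| $\widehat\nu(y)$ | $\int e^{iyq}\,d\nu(q)$, for a finite measure $\nu$ |

Table 1: Notation.

The point $m$ is the point $q^*$ of [1], whose window runs from $\max\{0,\lfloor m-\Delta\sigma/\alpha\rfloor\}$ to $\lceil m+\Delta\sigma/\alpha\rceil$. In our normalization, the error bound of [1] equals $(\sigma/\alpha)\,e^{m+\beta m^2/2}\operatorname{erfc}(\Delta/\sqrt2)$. Since

$$
f_x(q)=e^{m+\beta m^2/2}\,\frac{e^{-m}m^q}{q!}\,e^{-\beta(q-m)^2/2}, \tag{1}
$$

we have $Z(x)\le e^{m+\beta m^2/2}$. Relative to the sum, that bound is thus at least $(\sigma/\alpha)\operatorname{erfc}(\Delta/\sqrt2)$.

## 3 Subsampling approach

### 3.1 Conditional moments and tails

We use Laguerre's theorem [9], [10]: for $\beta>0$, the entire function $\sum_qe^{-\beta q^2/2}z^q/q!$ has only real negative zeros.

**Lemma 3.1** *For all $\beta>0$ and $x,y\in\mathbb R$,*

$$
|\mu-m|\le\tfrac12,\qquad \mu'\ge V-\tfrac12,\qquad |\widehat p_x(y)|\le e^{-2\mu'\sin^2(y/2)}.
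$$

*Proof.* The above entire function has order zero, so it equals $\prod_k(1+z/z_k)$ with $z_k>0$. Hence $p_x$ is the law of a sum of independent Bernoulli variables with parameters $t_k=e^x/(z_k+e^x)$, and $\mu'=\sum_kt_k(1-t_k)$. The third bound follows from

$$|1-t_k+t_ke^{iy}|^2=1-4t_k(1-t_k)\sin^2(y/2).$$

Moreover, the logarithmic derivative of $t_k(1-t_k)$ with respect to $x$ is $1-2t_k\in(-1,1)$. Thus $\mu'(x-s)\le e^s\mu'(x)$ for $s\ge0$.

A shift of the summation index gives $Z'(x)=e^{x-\beta/2}Z(x-\beta)$. Taking logarithms and then differentiating,

$$
\ln\mu(x)=x-\frac\beta2-\int_{x-\beta}^x\mu,\qquad \frac{\mu'(x)}{\mu(x)}=1-\mu(x)+\mu(x-\beta). \tag{2}
$$

The second identity shows that $\mu(x)-1\le\mu\le\mu(x)$ on $[x-\beta,x]$. The first then gives $|\ln\mu+\beta\mu-x|\le\beta/2$. The map $u\mapsto\ln u+\beta u$ has slope larger than $\beta$, so $|\mu-m|\le1/2$.

The second identity also gives $\mu'/\mu\ge1-(e^\beta-1)\mu'$. Equivalently, $\mu'\ge G(\mu,1/(e^\beta-1))$, where $G(A,B)=AB/(A+B)$. We may assume $V>1/2$, so that $m$ and $1/\beta$ exceed $1/2$. We have $1/(e^\beta-1)\ge1/\beta-1/2$, and the partial derivatives of $G$ are positive with sum at most $1$. Therefore

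$$\mu'\ge G(m-\tfrac12,\tfrac1\beta-\tfrac12)\ge G(m,\tfrac1\beta)-\tfrac12=V-\tfrac12. \qquad\square$$

**Lemma 3.2** *Let $\ell>0$ and $t\in\mathbb R$.*

*(i) We have $V(x+t)\le Ve^{|t|}$, $\ 0\le H(t)\le V(e^{|t|}-1-|t|)$, and*

$$
\Big|\ln\frac{Z(x+t)}{Z(x)}-mt-H(t)\Big|\le\frac{|t|}2 .
$$

*(ii) We have $m-a_\ell\le\sqrt{2V\ell}$ and*

$$\sqrt{2V\ell}\le b_\ell-m\le\min\{\sqrt{2V\ell}+\ell/3,\ \sqrt{2\ell/\beta}\}.$$

*Moreover, $D_\ell/\ell$ is nonincreasing in $\ell$.*

*(iii) Let $q_j\ge0$ and $\gamma_j\in\mathbb R$ satisfy $\sum_j|\gamma_j|e^{x'q_j}\le\Lambda Z(x')$ for all real $x'$. If $0<a\le m\le b$, then*

$$
\sum_{q_j\le a-1/2}|\gamma_j|e^{xq_j}\le\Lambda e^{-I(a)}Z(x),\qquad \sum_{q_j\ge b+1/2}|\gamma_j|e^{xq_j}\le\Lambda e^{-I(b)}Z(x).
$$

*In particular, the nodes outside $(a_\ell-\frac12,b_\ell+\frac12)$ contribute at most $2\Lambda e^{-\ell}Z(x)$.*

*Proof.* (i) We have $(\ln V)'=(1+\beta m)^{-2}\in(0,1)$ and $H''(t)=V(x+t)$. This gives the first two claims. The third follows by integrating $|\mu-m|\le1/2$.

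(ii) We have $I(m)=I'(m)=0$ and $I''(q)=\beta+1/q$. This second derivative is at least $1/V$ to the left of $m$, and lies between $\beta$ and $1/V$ to the right. Together with the convexity of $I$, this proves everything except the bound involving $\ell/3$. For that bound, note that $I'$ is the inverse of $t\mapsto m(x+t)$, so

$$
I(q)=\max_t\{t(q-m)-H(t)\}\qquad(q>0), \tag{3}
$$

with the maximum at $t=I'(q)$. By (i), $H(t)\le Vt^2/(2(1-t/3))$ for $0<t<3$. Insert $q=b_\ell$ and $1/t=1/3+\sqrt{V/(2\ell)}$ in (3).

(iii) Take $t=I'(b)\ge0$. The second sum is at most $\Lambda e^{-t(b+1/2)}Z(x+t)$, and (i) and (3) give the claim. For the first sum, take $t=I'(a)\le0$. If $a_\ell=0$, no node lies to the left of the window. $\square$

### 3.2 Approximation of the infinite sums

Given $\Delta>0$, set

$$
a=\max\{0,\,m-\Delta\sqrt V\},\qquad b=m+\min\{\Delta\sqrt V+\Delta^2/6,\ \Delta\sigma/\alpha\}.
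$$

Let $q^-$ and $q^+$ be the smallest and largest integers in $(a-\frac12,b+\frac12)$. Let $h$ be the largest integer $h\ge2$ such that

$$
(2V-1)\sin^2(\pi/h)\ge\Delta^2/2,
$$

and let $h=1$ if there is none. Finally, put $N=1+\lceil(q^+-q^-)/h\rceil$.

**Proposition 3.3** *For all $\beta>0$, $x\in\mathbb R$ and $\Delta>0$,*

$$
\Big|\frac h{Z(x)}\sum_{j=0}^{N-1}f_x(q^-+jh)-1\Big|\le\frac4{e^{\Delta^2/2}-1},\qquad N\le\frac76\Delta^2+3 .
$$

*Moreover, $N$ does not exceed the number of terms in the window of [1] for the same $\Delta$.*

*Proof.* Let $\ell=\Delta^2/2$. We first bound the error made by keeping one residue class. Discrete Fourier inversion gives

$$
h\sum_{q\equiv q^-\ (\mathrm{mod}\ h)}p_x(q)=\sum_{k=0}^{h-1}e^{-2\pi ikq^-/h}\,\widehat p_x(2\pi k/h). \tag{4}
$$

For $1\le k\le h/2$, we have $\sin^2(\pi k/h)\ge k\sin^2(\pi/h)$. Indeed, the ratio of the squared sines is $4\cos^2(\pi/h)\ge2$ for $k=2$, and is at least $4k^2/\pi^2$ for $k\ge3$. By Lemma 3.1, (4) differs from $1$ by at most $2\sum_{k\ge1}e^{-k\ell}=2/(e^\ell-1)$.

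Next we bound the omitted members of the class. Since

$$\frac{p_x(q+1)}{p_x(q)}=\frac m{q+1}\,e^{\beta(m-q-1/2)},$$

$p_x$ is nondecreasing up to $q^--1$ and nonincreasing from $q^++1$ on. An omitted index on the right satisfies $q\ge q^++h$. Hence $hp_x(q)\le\sum_{k=0}^{h-1}p_x(q-k)$, and these blocks are disjoint and lie to the right of $q^+$. The left side is treated in the same way. The omitted part of (4) is therefore at most the mass of $p_x$ outside $[q^-,q^+]$. Lemma 3.2(ii) gives $[a_\ell,b_\ell]\subset[a,b]$, so this mass is at most $2e^{-\ell}$ by Lemma 3.2(iii). The error bound follows.

By the choice of $h$, we have $(2V-1)\sin^2(\pi/(h+1))<\ell$. Since $\sin(\pi/(h+1))\ge1/h$, this gives $V<h^2\Delta^2/4+1/2$, and so $2\Delta\sqrt V\le h\Delta^2+1/h$. Consequently,

$$
N\le2+\frac{b-a}h\le2+\Delta^2+\frac1{h^2}+\frac{\Delta^2}{6h}\le\frac76\Delta^2+3 .
$$

Finally, $N\le q^+-q^-+1$, and $[q^-,q^+]$ is contained in the window of [1] because $\sqrt V\le\sigma/\alpha$. $\square$

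## 4 Implementation on a fixed grid

The step $h$ above depends on the observation. In [1], by contrast, one series serves all observations and only the window moves. The following definition describes the schemes of this second type.

**Definition 4.1** Fix $\beta>0$ and $0<\varepsilon\le1/200$. An *$\varepsilon$-expansion* is a countable family of nodes $q_j\ge0$ and real coefficients $\gamma_j$ such that, for all $x\in\mathbb R$,

$$
\Big|\sum_j\gamma_je^{xq_j}-Z(x)\Big|\le\varepsilon Z(x),\qquad\sum_j|\gamma_j|e^{xq_j}\le2Z(x).
$$

Its *length at $x$* is the smallest cardinality of a set $J$ such that $\sum_{j\notin J}|\gamma_j|e^{xq_j}\le\varepsilon Z(x)$.

The terms in $J$ then approximate $Z(x)$ with relative error at most $2\varepsilon$. The second condition limits cancellation, and it is automatic for positive coefficients. In terms of $r$, an expansion approximates the density of $R$ by a combination of Gaussian densities with variance $\sigma^2$ and means $c+\alpha q_j$. The original series is an $\varepsilon$-expansion for every $\varepsilon$.

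For the rest of this section, let $\Delta=\sqrt{2\ln(16/\varepsilon)}\ge4$ and $\ell=\Delta^2/2$. We construct nodes $q_j$ and weights $w_j>0$, and take $\gamma_je^{xq_j}=w_jf_x(q_j)$.

If $\beta\Delta^2\ge4\pi^2$, we keep all the nonnegative integers with weight $1$. Otherwise, for $\operatorname{Re}z>0$, define

$$
\kappa(z)=\beta+\frac1z,\qquad\rho(z)=\frac1{2\pi}\Big(\Delta\sqrt{\kappa(z)}+\frac{3\Delta^2}z\Big).
$$

On $(0,\infty)$, $\rho$ decreases to a limit smaller than $1$. Let $u_0$ be the smallest element of $\mathbb Z+\frac12$ with $u_0\ge\Delta^2$ and $\rho(u_0)\le1$. With $\Phi$ the standard normal distribution function, set

$$
\psi(z)=\frac12+\int_{u_0}^z\rho,\qquad\phi(z)=\Phi\big(2\Delta\ln(z/u_0)-\Delta\big).
$$

The grid consists of:

1. the integers $0\le q<u_0$, with weight $1$;
2. the integers $u_0<q\le eu_0$, with weight $1-\phi(q)$;
3. the real points $\xi_j=\psi^{-1}(j)$, $j\ge1$, with weight $\phi(\xi_j)/\rho(\xi_j)$.

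**Proposition 4.2** *This grid defines an $\varepsilon$-expansion with positive coefficients. At every $x$, one may take for $J$ the nodes in $(a_\ell-\frac12,b_\ell+\frac12)$, and their number is at most*

$$\min\{2D_\ell+4,\ 13\Delta^2\}.$$

*Proof.* The relative error of the complete sum is zero for the integer grid. Otherwise it is at most $16e^{-\ell}=\varepsilon$, by Lemma A.1. Lemma 3.2(iii) bounds the omitted terms by $4e^{-\ell}Z(x)\le\varepsilon Z(x)$. It remains to count the nodes.

For the integer grid, the count is at most $D_\ell+2$, and $D_\ell\le2\Delta/\sqrt\beta\le\Delta^2/\pi$.

In the other case, consecutive points $\xi_j$ are at least $1$ apart, because $\rho\le1$ on $[u_0,\infty)$. The count is thus at most $2D_\ell+4$. If $V\le9\Delta^2$, then $D_\ell\le37\Delta^2/6$ and we are done.

Suppose that $V>9\Delta^2$. Then $\beta\Delta^2<1/9$, so $\rho(\Delta^2)<1$ and $u_0<\Delta^2+1$. Also $a_\ell\ge m-V/3\ge2m/3$, which gives $a_\ell-\frac12\ge m/2>eu_0$. Only the points $\xi_j$ occur in the window. Since $\rho(m/2)\le2\rho(m)\le2\Delta/(\pi\sqrt V)$ and $D_\ell+1\le3\Delta\sqrt V$, their number is at most

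$$
1+(D_\ell+1)\rho(m/2)\le1+6\Delta^2/\pi. \qquad\square
$$

The ratio $\sigma/\alpha$ is common to all pixels and times. One grid therefore serves a whole expectation step, and the values of $\Gamma$ at its nodes can be shared.

## 5 Performance bounds

Let $L=\ln(1/\varepsilon)$, and let $N_\varepsilon(\beta,x)$ be the smallest length at $x$ of any $\varepsilon$-expansion. The expansion may be tailored to the given $x$, provided that it satisfies Definition 4.1.

**Proposition 5.1**

*(i) There is an absolute constant $C$ such that, for all $\beta>0$, $x\in\mathbb R$ and $0<\varepsilon\le1/200$,*

$$
C^{-1}\min\{1+D_L,\,L\}\le N_\varepsilon(\beta,x)\le C\min\{1+D_L,\,L\}.
$$

*The grid of Section 4 attains the upper bound for all $x$ simultaneously.*

*(ii) Consider a sequence of triples $(\varepsilon,\beta,x)$ along which $\varepsilon\to0$ and $D_L\to\infty$. Assume that $V/L\to0$ or that $m/L\to\infty$. Then*

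$$
N_\varepsilon(\beta,x)=(1+o(1))\min\Big\{D_L,\ \frac2\pi L\Big\}.
$$

*This value is attained by the better of the original series and the grid of Section 4.*

The proof is given in Appendix B. In particular, when $V/L\to0$ and $D_L\to\infty$, plain truncation to the window of Lemma 3.2 is asymptotically optimal. When $V/L\to\infty$, the original series has length equivalent to at least $2\sqrt{2VL}$ on that window, whereas $(2/\pi+o(1))L$ terms are necessary and sufficient.

Two limitations should be noted. Part (ii) leaves out bounded windows and the transition regime in which $m$ and $V$ are both of order $L$. There we only obtain the order given in (i). Also, the lower bounds concern Definition 4.1. They do not apply to arbitrary algorithms, or to rules whose nodes and weights are recomputed from each observation, such as adaptive Gauss-Hermite quadrature or the rule of Proposition 3.3.

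## 6 Numerical illustration

Table 2 evaluates the formulas of Section 3.2 for $\Delta=5$, the value recommended in [1]. No simulation is involved. In every row, Proposition 3.3 guarantees a relative error below $1.5\times10^{-5}$. The second row corresponds to $\alpha=5$ and $\sigma^2=1000$, a setting used in the experiments of [1].

| $\sigma^2/\alpha^2$ | $m$ | Terms in [1] | Step $h$ | Terms $N$ |
|---|---|---|---|---|
| $1$ | $100$ | 11 | 1 | 11 |
| $40$ | $100$ | 65 | 6 | 11 |
| $400$ | $100$ | 201 | 11 | 10 |
| $10^4$ | $10^4$ | 1001 | 88 | 10 |

Table 2: Number of terms for $\Delta=5$.

## 7 Conclusions

The Poisson-Gaussian likelihood and the conditional moments of the EM algorithm can be evaluated to relative accuracy $\varepsilon$ with $O(\ln(1/\varepsilon))$ positive terms, uniformly in the parameters and the data. Among fixed expansions with bounded cancellation, we have found the optimal number of terms up to an absolute factor at every parameter value. We have also found its exact asymptotic value in the two regimes of Proposition 5.1(ii). The sharp constant in the transition regime remains open.

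## A Quadrature error of the fixed grid

**Lemma A.1** *Let $\Delta\ge4$ and $\beta\Delta^2<4\pi^2$. The grid of Section 4 satisfies, for all $x\in\mathbb R$,*

$$
\Big|\sum_jw_jf_x(q_j)-Z(x)\Big|\le16e^{-\Delta^2/2}Z(x).
$$

*Proof.* Write $f=f_x$, $Z=Z(x)$ and $g=\phi f$. The error equals

$$
\Big(\sum_{j\ge1}\frac{g(\xi_j)}{\rho(\xi_j)}-\sum_{q>u_0}g(q)\Big)-\sum_{q>eu_0}(1-\phi(q))f(q). \tag{5}
$$

The last sum is at most $\Phi(-\Delta)Z\le\frac12e^{-\Delta^2/2}Z$. We compare each of the first two sums with $\int_{u_0}^\infty g$. Let $\chi$ denote either $\psi$ or the identity map, and put $\Theta=e^{2\pi i\chi}$. In both cases, $\chi(u_0)\in\mathbb Z+\frac12$.

*Step 1: bounds in the complex plane.* Consider $z=u+iy$ with $u\ge u_0$ and $0\le y\le y(u):=\Delta/\sqrt{\kappa(u)}$. Set $\tau=y\sqrt{\kappa(u)}\in[0,\Delta]$ and $\vartheta=\arg z$. Since $y\le\Delta\sqrt u\le u$, we have $\vartheta\le\pi/4$.

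The product formula

$$\Big|\frac{\Gamma(u+1)}{\Gamma(z+1)}\Big|^2=\prod_{k\ge1}\Big(1+\frac{y^2}{(u+k)^2}\Big)\le e^{y^2/u}$$

gives $|f(z)|\le f(u)e^{\tau^2/2}$.

For $0\le t\le y$, we have $\operatorname{Re}\sqrt{\kappa(u+it)}\ge\sqrt{\operatorname{Re}\kappa(u+it)}\ge\sqrt{\kappa(u)}\cos\vartheta$. Integrating $\rho$ vertically yields

$$
2\pi\operatorname{Im}\chi(z)\ge\Delta\tau\cos\vartheta+3\Delta^2\vartheta \tag{6}
$$

for $\chi=\psi$. The same bound holds for the identity, because $2\pi y\ge2\pi\rho(u)y=\Delta\tau+3\Delta^2\tan\vartheta$.

For real $s$ and $t$, integrating the normal density along a horizontal line gives $|\Phi(s+it)|\le e^{t^2/2}\Phi(s)$. Chernoff's bound gives $\Phi(s-\Delta)\le e^{-\Delta^2/2+\Delta s}$. Hence $|\phi(z)|\le e^{2\Delta^2\vartheta^2}$ throughout the region, and

$$
|\phi(z)|\le\exp\big(-\Delta^2/2+2\Delta^2\vartheta^2-2\Delta^2\ln\cos\vartheta\big)\qquad\text{if }u=u_0 .
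$$

On $[0,\pi/4]$ we have

$$1-\cos\vartheta+2\vartheta^2-2\ln\cos\vartheta\le3\vartheta,$$

because the left side is convex, vanishes at $0$, and is less than $2.23<3\pi/4$ at $\pi/4$. Combining these bounds and using $\tau\le\Delta$, we obtain

$$
|g(z)\Theta(z)|\le f(u)\,e^{\tau^2/2-\Delta\tau}, \tag{7}
$$

with an additional factor $e^{-\Delta^2/2}$ on the right when $u=u_0$.

*Step 2: the contour.* Let $\mathcal C$ go vertically from $u_0$ to $u_0+iy(u_0)$ and then follow the graph of $y(\cdot)$. We claim that $|1-\Theta|^{-1}\le1.27$ on $\mathcal C$, and on every vertical segment of the region that starts at a real point where $\chi\in\mathbb Z+\frac12$.

If $\operatorname{Im}\chi\ge1/4$, then $|1-\Theta|\ge1-e^{-\pi/2}>1/1.27$. By (6), this covers the graph. On such a vertical segment, $|\arg\chi'|\le\pi/4$, so $\operatorname{Re}\chi$ differs from its initial value by at most $\operatorname{Im}\chi$. If $\operatorname{Im}\chi<1/4$, it follows that $\operatorname{Re}\Theta\le0$ and $|1-\Theta|\ge1$. This proves the claim.

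Since $\operatorname{Re}\chi'>0$, the poles of $\cot\pi\chi$ are real. Apply the residue theorem to $g\cot\pi\chi$ between $\mathcal C$ and its conjugate, closing the contour at half-integer values of $\chi$. The closing segments contribute $O(\sqrt u\,f(u))\to0$. As $\cot\pi\chi=-i(1+2\Theta/(1-\Theta))$, we get

$$
\sum_{u>u_0,\ \chi(u)\in\mathbb Z}\frac{g(u)}{\chi'(u)}-\int_{u_0}^\infty g=2\operatorname{Re}\int_{\mathcal C}\frac{g\,\Theta}{1-\Theta}\,dz. \tag{8}
$$

On the graph, $\tau=\Delta$ and $0\le y'(u)\le\Delta/(2\sqrt u)\le1/2$. On the vertical part, $\tau^2/2-\Delta\tau\le-\Delta\tau/2$. Therefore (7) gives

$$
\int_{\mathcal C}|g\Theta|\,|dz|\le e^{-\Delta^2/2}\Big(\frac{2f(u_0)}{\Delta\sqrt{\kappa(u_0)}}+\frac{\sqrt5}2\int_{u_0}^\infty f\Big). \tag{9}
$$

*Step 3: comparison with $Z$.* We have $\Delta^2\kappa(u_0)\ge16/17$. This is clear if $u_0<\Delta^2+1$. Otherwise $\rho(u_0-1)>1$, so $\Delta\sqrt{\kappa(u_0-1)}>2\pi-3>1$, and $\kappa(u_0)\ge\frac{16}{17}\kappa(u_0-1)$.

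Next, $\rho(u_0)\le1$ gives $\kappa(u_0)\le\pi^2/4$. For $u\ge u_0-\frac12$,

$$
-(\ln f)''(u)=\beta+\sum_{k\ge1}(u+k)^{-2}\le\beta+\frac1{u+1/2}\le\frac{\pi^2}4 .
$$

On this half-line, $f$ is therefore at most $e^{\pi^2/32}<1.37$ times its piecewise linear interpolant at the integers. It follows that $f(u_0)\le1.37Z/2$ and $\int_{u_0}^\infty f\le1.37Z$. The right side of (9) is then at most $2.95e^{-\Delta^2/2}Z$.

Using (8) for both choices of $\chi$, the bracket in (5) has modulus at most $4\cdot1.27\cdot2.95\,e^{-\Delta^2/2}Z<15e^{-\Delta^2/2}Z$. $\square$

## B Derivation of the performance bounds

In this appendix, $\lesssim$, $\gtrsim$ and $\asymp$ involve absolute constants only.

**Lemma B.1** *If $\ell\ge1$ and $q\in[a_\ell,b_\ell]$ is an integer, then $p_x(q)\gtrsim e^{-\ell}/\sqrt{\ell(1+V)}$.*

*Proof.* By (1) and Stirling's formula, for all $q\in\mathbb N$,

$$f_x(q)\asymp e^{m+\beta m^2/2}e^{-I(q)}(q+1)^{-1/2}.$$

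By Lemma 3.2, the integers in $(a_2-\frac12,b_2+\frac12)$ carry mass at least $1-2e^{-2}$. There are $\lesssim\sqrt{1+V}$ of them, and each satisfies $q+1\gtrsim m+1$ because $a_2\ge m-2\sqrt m$. Hence

$$Z(x)\lesssim e^{m+\beta m^2/2}\sqrt{(1+V)/(m+1)}.$$

Finally, $q\le b_\ell$ implies $q+1\lesssim\ell(m+1)$. $\square$

**Lemma B.2** *Let $L$ exceed a suitable absolute constant, let $1\le\ell\le L$ and $\Omega>0$, and let $P$ be the number of integers in $[a_\ell,b_\ell]$. Suppose that a signed measure $\nu$ with $N$ atoms satisfies*

$$|\widehat\nu(y)-\widehat p_x(y)|\le L^{-2}e^{-\ell}\qquad(|y|\le\Omega).$$

*Then $N\ge\min\{P,\ \Omega P/(2\pi),\ L\}$.*

*Proof.* Assume $P\ge1$, and let $n$ be the ceiling of this minimum. Then $n\le P$, $n\le2L$ and $2\pi(n-1)/P\le\Omega$. Consider the Hermitian matrix $\mathbf M=[\widehat p_x(2\pi(k-j)/P)]_{0\le j,k<n}$. Keeping only the $P$ consecutive integers of the window and using discrete Parseval, we get, for $\lambda\in\mathbb C^n$,

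$$
\lambda^*\mathbf M\lambda=\sum_qp_x(q)\Big|\sum_k\lambda_ke^{2\pi ikq/P}\Big|^2\ge P\,\|\lambda\|^2\min_{q\in[a_\ell,b_\ell]\cap\mathbb N}p_x(q).
$$

We have $P\ge\max\{1,\sqrt{2V}-1\}\gtrsim\sqrt{1+V}$. By Lemma B.1, the smallest eigenvalue of $\mathbf M$ is $\gtrsim L^{-1/2}e^{-\ell}$.

The corresponding matrix for $\nu$ has rank at most $N$. It differs from $\mathbf M$ by at most $2L^{-1}e^{-\ell}$ in operator norm, so it is invertible for large $L$. Thus $N\ge n$. $\square$

*Proof of Proposition 5.1.* Take any $\varepsilon$-expansion, with sum $\widetilde Z$, and any finite set $J$ admissible at $x$ in Definition 4.1. Note that $|J|\ge1$. Define

$$
F(t)=e^{-mt}\,\frac{\widetilde Z(x+t)-Z(x+t)}{Z(x)},\qquad\nu_J=\frac1{Z(x)}\sum_{j\in J}\gamma_je^{xq_j}\delta_{q_j}.
$$

The function $F$ is entire and real on $\mathbb R$, and $|\widehat\nu_J(y)-\widehat p_x(y)|\le|F(iy)|+\varepsilon$. By Lemma 3.2(i), for real $s$ and $y$,

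$$
|F(s+iy)|\le3e^{H(s)+|s|/2},\qquad|F(s)|\le e^{-L+H(s)+|s|/2}. \tag{10}
$$

Apply the maximum principle to $\ln|F|$ in the upper half-disc of radius $T$. The harmonic function $\frac2\pi\arg\frac{T+t}{T-t}$ is $0$ on the diameter and $1$ on the arc. At $t=iy$ it is at most $4y/(\pi T)$. By symmetry, for $|y|\le T$,

$$
|F(iy)|\le3\exp\Big(-L\Big(1-\frac{4|y|}{\pi T}\Big)+V(e^T-1-T)+\frac T2\Big). \tag{11}
$$

*Part (i).* The upper bound follows from Proposition 4.2, since $D_{L+\ln16}\le2D_L$. For the lower bound we may assume that $L$ is large. Choose

$$T=\min\{1,\tfrac12\sqrt{L/V}\},\qquad \Omega=\pi T/16.$$

Then $V(e^T-1-T)\le VT^2\le L/4$, and (11) gives $|\widehat\nu_J-\widehat p_x|\le6e^{-L/2}$ on $[-\Omega,\Omega]$. Lemma B.2 with $\ell=L/4$ yields $|J|\ge\min\{TP/32,L\}$.

If $T=1$, we use $P\ge D_L/4-1$. If $T<1$, we use $P\ge\sqrt{VL/2}-1$, which gives $TP\ge L/\sqrt8-1$. Together with $|J|\ge1$, this proves (i).

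*Part (ii).* By Lemma 3.2, the original series has length at most $D_{L+\ln2}+2=(1+o(1))D_L$. Passing to subsequences, it suffices to treat the following two cases.

*Case 1: $V/L\to0$.* Here $D_L\le2\sqrt{2VL}+L/3<2L/\pi$ eventually, so the upper bound is already proved. Fix $T>9$. By (11),

$$|\widehat\nu_J-\widehat p_x|\le e^{-(1-8/T)L+o(L)}\quad\text{on }[-2\pi,2\pi].$$

Lemma B.2 with $\ell=(1-9/T)L$ gives $|J|\ge(1-9/T)D_L-1$. Since $T$ is arbitrary, the claim follows.

*Case 2: $m/L\to\infty$, and $Y:=\sqrt{2L/V}$ tends to a finite limit $Y_\infty\ge0$.* Put $B=\sqrt{2VL}=VY$. Then $BY=2L$, $B\to\infty$ and $B=o(m)$.

For $t=O(Y)$, Lemma 3.2(i) gives $m(x+t)-m=O(B)$, and hence $V(x+t)\sim V$. Similarly, $I''(q)\sim1/V$ for $q=m+O(B)$. Uniformly for bounded $s$, it follows that

$$
m(x+Ys)=m+Bs+o(B),\qquad H(Ys)=Ls^2+o(L),\qquad I(m+Bs)=Ls^2+o(L). \tag{12}
$$

In particular, $D_{\lambda L}\sim2\sqrt\lambda\,B$ for fixed $\lambda>0$. The value to be established is thus equivalent to $2B\min\{1,Y/(2\pi)\}$. For fixed $s$, the points $x+Ys$ again belong to Case 2, with asymptotically the same $V$, $Y$ and $B$.

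If $Y_\infty\ge2\pi$, the original series gives the upper bound. Suppose that $Y_\infty<2\pi$, and use the grid of Section 4. Since $\Delta\sqrt\beta\le\Delta/\sqrt V\to Y_\infty$, we have $u_0=O(L)=o(m)$. The window eventually lies to the right of $eu_0$, and $\rho\sim Y/(2\pi)$ uniformly on it. It therefore contains $(2/\pi+o(1))L$ nodes. This proves the upper bound.

For the lower bound, fix $\eta\in(0,1/4)$. We first show that

$$
\sup_{|y|\le(1-\eta)Y}|F(iy)|\le e^{-\eta^2L+o(L)}. \tag{13}
$$

Fix $\delta\in(0,1)$. On the rectangle $z=s+iw$, with $|s|\le\delta^{-1/2}$ and $0\le w\le1$, consider the function

$$F(Yz)\exp\big(-L(z-i)^2-\delta Lz^2\big).$$

By (10) and (12), its modulus is at most

$$
\exp\big(L(1-w)^2-\delta Ls^2+\delta Lw^2+o(L)\big),
$$

with an additional factor $e^{-L}$ when $w=0$. On each of the four sides, the modulus is thus at most $e^{\delta L+o(L)}$. The maximum principle gives

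$$|F(iYw)|\le e^{-L(1-w)^2+\delta L+o(L)}\qquad(0\le w\le1).$$

Since $\delta$ is arbitrary, (13) follows.

We now count the retained nodes locally. Fix $s_0$ with $|s_0|\le1-2\eta$, and put

$$x'=x+Ys_0,\qquad J'=\{j\in J:\ |q_j-m-Bs_0|<\eta B\}.$$

We claim that

$$
\sum_{j\notin J'}|\gamma_j|e^{x'q_j}\le e^{-\eta^2L+o(L)}Z(x'). \tag{14}
$$

For the nodes with $|q_j-m-Bs_0|\ge\eta B$, this follows from Lemma 3.2(iii) and (12), applied at $x'$. Every other index in the sum lies outside $J$ and has $q_j=m+Bs$ with $|s|\le1-\eta$. For these indices, Lemma 3.2(i) and (12) give

$$
\frac{e^{x'q_j}/Z(x')}{e^{xq_j}/Z(x)}=e^{L(2s_0s-s_0^2)+o(L)}\le e^{L(1-\eta)^2+o(L)}.
$$

Their total relative mass at $x$ is at most $e^{-L}$, and $1-(1-\eta)^2\ge\eta^2$. This proves (14).

Let $\nu'=Z(x')^{-1}\sum_{j\in J'}\gamma_je^{x'q_j}\delta_{q_j}$. By (14), and by (13) applied at $x'$, we have $|\widehat{\nu'}-\widehat p_{x'}|\le e^{-\eta^2L+o(L)}$ on $[-\Omega,\Omega]$, where $\Omega\sim(1-\eta)Y$. Apply Lemma B.2 at $x'$ with $\ell=(1-\eta)^2\eta^2L$. Then $P\sim2\eta(1-\eta)B$, and $\Omega P/(2\pi)<L$ eventually. Hence

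$$
|J'|\ge(1-o(1))\,2\eta(1-\eta)^2B\min\{1,Y/(2\pi)\}.
$$

The values $s_0=-1+2\eta k$, for $1\le k\le\lfloor1/\eta\rfloor-1$, give at least $1/\eta-2$ disjoint subsets $J'$ of $J$. Summing over them,

$$
|J|\ge(1-o(1))(1-2\eta)(1-\eta)^2\cdot2B\min\{1,Y/(2\pi)\}.
$$

Letting $\eta\to0$ completes the proof. $\square$
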